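# A short proof of the central limit theorem for weighted sums of periodograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giraitis and Koul proved that weighted sums of periodograms of a linear process with short, long or negative memory are asymptotically normal when no single weight dominates. We give a short, self-contained proof. It needs no estimate of the covariance between Fourier transforms of the process at two different frequencies, and it quotes no limit theorem for quadratic forms. The Bartlett approximation is reduced to an integral at a single frequency, and Lindeberg's replacement method turns the approximating sum into a sum of independent variables. The argument also improves the variance bound for the approximation error by a logarithmic factor. For innovations taking only the values $\pm1$, we supply a non-degeneracy condition without which the original statement is false.

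*Keywords:* Bartlett approximation; Fejér kernel; Lindeberg replacement; long memory; periodogram.

## 1. Introduction

Consider a stationary sequence $\{X_t\}$ with spectral density $f_X$ and periodogram $I_X(u)=(2\pi n)^{-1}|\sum_{t=1}^n e^{itu}X_t|^2$. Write $I_{X,j}$ and $f_{X,j}$ for their values at $u_j=2\pi j/n$. This note concerns the central limit theorem (CLT) for

$$
Q_{n,X}=\sum_{j=1}^{\nu}b_{n,j}I_{X,j},\qquad S_{n,X}=\sum_{j=1}^{\nu}b_{n,j}\frac{I_{X,j}}{f_{X,j}},\qquad \nu=[n/2]-1, \tag{1.1}
$$

where the real weights $b_{n,j}$ may vary freely with $n$.

For a linear process, the classical approach is Bartlett's approximation, which compares $I_{X,j}/f_{X,j}$ with the periodogram of the innovations. Brockwell and Davis [3, Chapter 10] use it for short memory processes, and Faÿ, Moulines and Soulier [4] for non-linear functions of the periodogram. Robinson [10] carries it out under long memory for the weights arising in local Whittle estimation. Giraitis and Koul [5] obtain the general result: $S_{n,X}$ obeys the CLT as soon as $\max_j b_{n,j}^2=o(\sum_j b_{n,j}^2)$. This is their Theorem 2.1, and their Theorems 3.1 and 3.2 are its counterparts for $Q_{n,X}$.

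The proof in [5], the simplest we know of at this generality, rests on two substantial outside results. The first is a set of bounds on covariances of discrete Fourier transforms (DFTs) at all pairs of frequencies. These extend bounds of Robinson [9] and are proved in Giraitis, Koul and Surgailis [6]. They are inserted into a double sum over frequencies that bounds the variance of the approximation error. The second is the CLT of Bhansali, Giraitis and Kokoszka [2] for quadratic forms with non-vanishing diagonal.

We use neither. We subtract the DFT of the noise from the rescaled DFT of the process *before* squaring. The approximation error then has a part that is linear in these differences and a part that is quadratic. Orthonormality of the noise DFTs controls the first part, and the triangle inequality is enough for the second. Thus each frequency is examined on its own. For the noise itself, we replace each innovation and its centered square by a Gaussian pair, after which the limit can be read off a characteristic function.

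Several ingredients have earlier sources. Expanding the square is the usual Bartlett decomposition [3, 4]. The mean square bound in Proposition 2.2 goes back, for frequencies near zero, to Robinson [10, Lemma 3]. For integrated periodograms of Gaussian processes, Ben Hariz, Bui and Esstafa [1, Lemma 5.7] use Bessel's inequality in a related way to pass from two frequencies to one. Comparing quadratic and multilinear forms with their Gaussian versions is the invariance principle of Rotar' [11]; see also Mossel, O'Donnell and Oleszkiewicz [7] and Nourdin, Peccati and Reinert [8]. Our contribution is to show that these elementary devices give the whole theorem, for arbitrary weights. No result of the cited papers is used without proof.

One correction to [5] is needed. Its Theorem 2.1 fails as printed when $P(\zeta_0=\pm1)=1/2$, where $\zeta_0$ denotes an innovation; see Example 3.1. We prove the theorem as printed for every other innovation law. For this one law we prove it under condition (2.3), which is used tacitly in display (2.6) of [5].

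**Assumptions.** Throughout,

$$
X_t=\sum_{k=0}^\infty a_k\zeta_{t-k},\qquad \sum_{k=0}^\infty a_k^2<\infty, \tag{1.2}
$$

where the $a_k$ are real and the $\zeta_t$ are i.i.d. with mean $0$, variance $1$ and $E\zeta_0^4<\infty$. The transfer function is $A_X(u)=\sum_k a_ke^{-iku}$, $u\in\Pi=[-\pi,\pi]$, and $f_X=|A_X|^2/(2\pi)$. Our regularity condition on a measurable function $h$ is that it is differentiable on $(0,\pi)$ and that, for some $|d|<1/2$ and positive constants $C_1,C_2,C_3$,

$$
C_1|u|^{-d}\le |h(u)|\le C_2|u|^{-d}\quad(0<|u|<\pi),\qquad |\dot h(u)|\le C_3u^{-1-d}\quad(0<u<\pi). \tag{1.3}
$$

Theorem 2.1 of [5] assumes this derivative bound for $A_X$, together with $f_X(u)=|u|^{-2d}g(u)$ for a positive continuous $g$ on $\Pi$. Its hypotheses therefore imply (1.3) for $h=A_X$.

We work with the normalized DFTs

$$
Z_j=\frac1{\sqrt n}\sum_{t=1}^n e^{-itu_j}\zeta_t,\qquad W_j=\frac1{A_X(u_j)\sqrt n}\sum_{t=1}^n e^{-itu_j}X_t .
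$$

The variables $Z_1,\dots,Z_\nu$ are orthonormal, and $|W_j|^2=I_{X,j}/f_{X,j}$.

For a complex random variable $Y$, put $\|Y\|=(E|Y|^2)^{1/2}$ and $\operatorname{sd}(Y)=\|Y-EY\|$. Let $\tau=\operatorname{sd}(\zeta_0^2)$, so that the fourth cumulant of $\zeta_0$ is $\kappa=\tau^2-2$. Note that $\tau=0$ exactly when $P(\zeta_0=\pm1)=1/2$. Constants $C$ do not depend on $n$, $j$ or the weights. We write $a\wedge b=\min(a,b)$, assume that $n\ge4$ and that the weights are not all zero, and take limits as $n\to\infty$.

## 2. The central limit theorem for $S_{n,X}$

Put $S_{n,\zeta}=\sum_{j=1}^\nu b_{n,j}|Z_j|^2$, $R_n=S_{n,X}-S_{n,\zeta}$ and

$$
b_n=\max_{j\le\nu}|b_{n,j}|,\qquad B_n^2=\sum_{j=1}^\nu b_{n,j}^2,\qquad q_n^2=B_n^2+\frac{\kappa}{n}\Big(\sum_{j=1}^\nu b_{n,j}\Big)^2. \tag{2.1}
$$

**Theorem 2.1** (Giraitis and Koul). *Let $\{X_t\}$ be given by (1.2), let $A_X$ satisfy (1.3), and let*

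$$
b_n/B_n\to0. \tag{2.2}
$$

*In the exceptional case $\tau=0$, assume also that*

$$
B_n=O(q_n). \tag{2.3}
$$

*Then*

$$
\begin{gathered}
ES_{n,X}=\sum_{j=1}^\nu b_{n,j}+o(q_n),\qquad \operatorname{Var}(S_{n,X})=q_n^2+o(q_n^2),\\
\frac{S_{n,X}-ES_{n,X}}{\operatorname{sd}(S_{n,X})}\to_D\mathcal N(0,1),\qquad \frac1{q_n}\Big(S_{n,X}-\sum_{j=1}^\nu b_{n,j}\Big)\to_D\mathcal N(0,1).
\end{gathered} \tag{2.4}
$$

*Furthermore, for any weights,*

$$
(1\wedge\tau^2/2)\,B_n^2\le q_n^2\le(1+|\kappa|)B_n^2. \tag{2.5}
$$

**Proof.** By the Cauchy–Schwarz inequality, $\rho=2(\sum_j b_{n,j})^2/(nB_n^2)$ lies in $[0,1]$. The identity

$$
q_n^2/B_n^2=1+\rho\kappa/2=(1-\rho)+\rho\tau^2/2
$$

gives (2.5). In particular, (2.3) is automatic when $\tau>0$.

Lemma 2.1 below and (2.2) give $\|R_n\|=o(B_n)=o(q_n)$. So the means of $S_{n,X}$ and $S_{n,\zeta}$ differ by $o(q_n)$, as do their standard deviations, and $R_n/q_n\to0$ in probability. Since $b_n=o(q_n)$, all of (2.4) follows from Lemma 2.2 below and Slutsky's theorem. $\square$

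The first lemma is the Bartlett approximation.

**Lemma 2.1.** *Let $A_X$ satisfy (1.3), and put $L_n=\log(2B_n/b_n)$. For any weights,*

$$
\operatorname{sd}(R_n)\le Cb_nL_n,\qquad |ER_n|\le Cb_nL_n^2. \tag{2.6}
$$

*In particular, $\|R_n\|=o(B_n)$ under (2.2).*

Since $L_n\le C\log n$ and $b_nL_n^2\le CB_n$, this contains all the bounds of [5, Lemma 2.1]. It also improves the bound $\operatorname{Var}(R_n)\le Cb_n^2\log^3n$ given there to $Cb_n^2\log^2n$.

We prepare the proof with a variance inequality and an integral estimate. Let $\mathcal H$ be the Hilbert space of variables $U=\sum_{t\in\mathbb Z}U(t)\zeta_t$ with square summable complex coefficients. Here $\|U\|^2=\sum_t|U(t)|^2$.

**Proposition 2.1.** *Let $U_j,V_j$ be finitely many elements of $\mathcal H$, and suppose that*

$$
\Big\|\sum_j z_jV_j\Big\|^2\le M^2\sum_j|z_j|^2\quad\text{for all complex } z_j. \tag{2.7}
$$

*Then, with $C$ depending only on $\tau$,*

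$$
\operatorname{sd}\Big(\sum_jU_j\overline{V_j}\Big)\le CM\Big(\sum_j\|U_j\|^2\Big)^{1/2}. \tag{2.8}
$$

*In particular, $\operatorname{sd}(|U|^2)\le C\|U\|^2$ for every $U\in\mathcal H$.*

**Proof.** The variables $\zeta_s\zeta_t$, $s<t$, and $\zeta_t^2-1$ are centered and mutually uncorrelated. So for any finite array $(c_{st})$,

$$
\operatorname{sd}^2\Big(\sum_{s,t}c_{st}\zeta_s\zeta_t\Big)=\sum_{s<t}|c_{st}+c_{ts}|^2+\tau^2\sum_t|c_{tt}|^2\le C\sum_{s,t}|c_{st}|^2. \tag{2.9}
$$

Take $c_{st}=\sum_jU_j(s)\overline{V_j(t)}$. The forms restricted to $|s|,|t|\le N$ converge in $L^1$ to $\sum_jU_j\overline{V_j}$ as $N\to\infty$. By Fatou's lemma, the inequality in (2.9) holds for the limit too. For each $s$, (2.7) gives

$$
\sum_t|c_{st}|^2=\Big\|\sum_j\overline{U_j(s)}\,V_j\Big\|^2\le M^2\sum_j|U_j(s)|^2.
$$

Summing over $s$ proves (2.8). The last assertion is the case of one term, with $U_1=V_1=U$ and $M=\|U\|$. $\square$

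The map $\zeta_t\mapsto(2\pi)^{-1/2}e^{itu}$ extends to an isometry of $\mathcal H$ onto $L^2(\Pi)$. It sends $X_t$ to $(2\pi)^{-1/2}e^{itu}A_X(u)$, and hence

$$
Z_j\mapsto e_j(u):=\frac1{\sqrt{2\pi n}}\sum_{t=1}^ne^{it(u-u_j)},\qquad W_j\mapsto\frac{A_X(u)}{A_X(u_j)}\,e_j(u). \tag{2.10}
$$

Let $\delta_j(u)=n\operatorname{dist}(u-u_j,2\pi\mathbb Z)$. Summing the geometric series gives the usual Fejér kernel bound $|e_j|^2\le Cn(1\wedge\delta_j^{-2})$. So for measurable $\phi\ge0$,

$$
\int_\Pi\phi(\delta_j)|e_j|^2\,du\le C\int_0^\infty\phi(x)(1\wedge x^{-2})\,dx. \tag{2.11}
$$

Put $m_j=j\wedge(\nu+1-j)$ for $1\le j\le\nu$. Both $u_j$ and $\pi-u_j$ are at least $2\pi m_j/n$. Therefore, for $u\in\Pi$,

$$
\delta_j(u)\le m_j\quad\Longrightarrow\quad u\in(0,\pi)\ \text{ and }\ |u-u_j|=\delta_j(u)/n<u_j/2. \tag{2.12}
$$

Using $m_j$ rather than $j$ spares us any condition linking the values of $h$ near $\pi$ and $-\pi$.

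**Proposition 2.2.** *Let $h$ satisfy (1.3), and put $r_j(u)=|h(u)/h(u_j)-1|$. For $1\le j\le\nu$,*

$$
\int_\Pi r_j^2|e_j|^2\,du\le\frac C{m_j},\qquad \int_\Pi r_j|e_j|^2\,du\le\frac{C\log(2m_j)}{m_j}.
$$

**Proof.** Write $m=m_j$ and consider $\int r_j^p|e_j|^2du$ for $p=1,2$. Note that $p|d|<1$.

On $|u|<u_j/2$ we have $\delta_j\ge\pi j$, so $|e_j|^2\le Cn/j^2$. Also $r_j^p\le C(1+|u/u_j|^{-pd})$, whose integral over this interval is at most $Cu_j$. The interval thus contributes at most $Cnu_j/j^2\le C/m$.

Now let $|u|\ge u_j/2$. If $\delta_j\le m$, then (2.12), (1.3) and the mean value inequality give

$$
r_j\le C|u-u_j|/u_j\le C\delta_j/m.
$$

If $\delta_j>m$, then $|u|\le u_j+\delta_j/n$ gives $1/2\le|u|/u_j\le2\delta_j/m$, and so $r_j\le C(\delta_j/m)^{|d|}$. By (2.11), the set $|u|\ge u_j/2$ contributes at most

$$
C\int_0^m(x/m)^p(1\wedge x^{-2})\,dx+C\int_m^\infty(x/m)^{p|d|}x^{-2}\,dx.
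$$

The first integral is at most $1/m$ for $p=2$, and at most $(1+\log m)/m$ for $p=1$. The second equals $1/((1-p|d|)m)$. $\square$

**Proof of Lemma 2.1.** Let $\Delta_j=W_j-Z_j$. By (2.10) and Proposition 2.2 with $h=A_X$,

$$
\|\Delta_j\|^2\le C/m_j,\qquad |E\Delta_j\overline{Z_j}|\le C\log(2m_j)/m_j. \tag{2.13}
$$

Expanding $|Z_j+\Delta_j|^2$ gives

$$
R_n=2\operatorname{Re}\sum_{j=1}^\nu b_{n,j}\Delta_j\overline{Z_j}+\sum_{j=1}^\nu b_{n,j}|\Delta_j|^2.
$$

The $Z_j$ satisfy (2.7) with $M=1$. Apply Proposition 2.1 to the first sum as a whole, and to the second sum term by term. With $T_k=\sum_j|b_{n,j}|\log^k(2m_j)/m_j$, $k=0,1$, we obtain

$$
\operatorname{sd}(R_n)\le C\Big(\sum_jb_{n,j}^2\|\Delta_j\|^2\Big)^{1/2}+C\sum_j|b_{n,j}|\,\|\Delta_j\|^2\le C(b_nT_0)^{1/2}+CT_0.
$$

Directly from (2.13), $|ER_n|\le CT_1$.

To bound $T_k$, split it at $m_j=K:=(B_n/b_n)^2$. Each integer occurs at most twice among the $m_j$. Using the Cauchy–Schwarz inequality for the terms with $m_j>K$, we get

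$$
\begin{aligned}
T_k&\le2b_n\sum_{m\le K}\frac{\log^k(2m)}m+B_n\Big(2\sum_{m>K}\frac{\log^{2k}(2m)}{m^2}\Big)^{1/2}\\
&\le Cb_n\log^{k+1}(2K)+CB_nK^{-1/2}\log^k(2K)\le Cb_nL_n^{k+1}.
\end{aligned} \tag{2.14}
$$

This proves (2.6). The last assertion follows because $x\log^2(2/x)\to0$ as $x\downarrow0$. $\square$

It remains to treat the noise.

**Lemma 2.2.** *We have $ES_{n,\zeta}=\sum_jb_{n,j}$ and $\operatorname{Var}(S_{n,\zeta})=q_n^2$. If $b_n=o(q_n)$, then*

$$
(S_{n,\zeta}-ES_{n,\zeta})/q_n\to_D\mathcal N(0,1).
$$

**Proof.** The mean follows from $E|Z_j|^2=1$. Next,

$$
S_{n,\zeta}=\sum_{s,t=1}^nc_{st}\zeta_s\zeta_t,\qquad c_{st}=\frac1n\sum_{j=1}^\nu b_{n,j}\cos((s-t)u_j).
$$

All diagonal entries equal $c:=n^{-1}\sum_jb_{n,j}$, and $|c|\le b_n/2$. Orthogonality of the cosines gives $\sum_sc_{st}^2=B_n^2/(2n)$ for every $t$. By (2.9),

$$
\operatorname{Var}(S_{n,\zeta})=2\sum_{s\ne t}c_{st}^2+n\tau^2c^2=B_n^2+\kappa nc^2=q_n^2. \tag{2.15}
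$$

For the CLT, rescale the weights so that $q_n=1$. Then $b_n\to0$. Since all rows of $(c_{st})$ contribute equally to (2.15),

$$
\sum_{s:\,s\ne t}c_{st}^2\le\frac1{2n}\quad\text{for every }t,\qquad |\tau c|\le n^{-1/2}. \tag{2.16}
$$

Put $\eta_t=(\zeta_t^2-1)/\tau$, with $\eta_t=0$ if $\tau=0$. Then

$$
S_{n,\zeta}-ES_{n,\zeta}=F(\zeta,\eta),\qquad F(x,y):=\sum_{s\ne t}c_{st}x_sx_t+\tau c\sum_ty_t.
$$

Let $(\zeta_t',\eta_t')$ be i.i.d. centered Gaussian pairs, independent of $\{\zeta_t\}$, with the same covariance matrix as $(\zeta_0,\eta_0)$.

*Replacement.* Fix $\theta\in\mathbb R$, and allow constants to depend on it. Replace $(\zeta_t,\eta_t)$ by $(\zeta_t',\eta_t')$ for $t=1,\dots,n$ in turn. The part of $F$ that involves the $t$th pair is

$$
D_t=2x_tY_t+\tau c\,y_t,\qquad Y_t=\sum_{s:\,s\ne t}c_{st}x_s.
$$

Given the other pairs, the first two moments of $D_t$ are the same before and after the $t$th replacement. Recall that $|e^{iz}-1-iz+z^2/2|\le z^2\wedge|z|^3$ for real $z$. So this replacement changes $Ee^{i\theta F}$ by at most the sum, over the two choices of $(x_t,y_t)$, of

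$$
CE(D_t^2\wedge|D_t|^3)\le CE|x_t|^3\,E|Y_t|^3+\frac Cn\,E\big(y_t^2\wedge n^{-1/2}|y_t|^3\big).
$$

The $x_s$ are independent and centered with bounded fourth moments, so (2.16) gives $EY_t^4\le Cn^{-2}$. The first term on the right is therefore $O(n^{-3/2})$. The second is $o(1/n)$ by dominated convergence, since $y_t$ has one of two fixed laws with finite variance. Both bounds are uniform in $t$. Adding the $n$ changes,

$$
Ee^{i\theta F(\zeta,\eta)}-Ee^{i\theta F(\zeta',\eta')}\to0. \tag{2.17}
$$

*The Gaussian sum.* Define $Z_j'$ from $\zeta'$ as $Z_j$ was defined from $\zeta$, for $0\le j<n$. Put

$$
\xi_j=|Z_j'|^2-1,\qquad \lambda_j=b_{n,j}-2c,\qquad N_n=\tau c\sum_t\eta_t'.
$$

By Parseval's identity, $\sum_jb_{n,j}=nc$ and the symmetry $\xi_{n-j}=\xi_j$,

$$
F(\zeta',\eta')=\sum_{j=1}^\nu b_{n,j}\xi_j-c\sum_{j=0}^{n-1}\xi_j+N_n=\sum_{j=1}^\nu\lambda_j\xi_j+N_n+\varrho_n.
$$

Here $\varrho_n$ consists of $n-2\nu\le3$ terms $-c\xi_j$, so $\|\varrho_n\|\le Cb_n\to0$.

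The real and imaginary parts of $Z_1',\dots,Z_\nu'$ are i.i.d. $\mathcal N(0,1/2)$. They are jointly Gaussian with $N_n$, and uncorrelated with it because $\sum_te^{-itu_j}=0$. Thus $\xi_1+1,\dots,\xi_\nu+1$ are i.i.d. standard exponential variables, independent of $N_n$.

The variance of $F(\zeta',\eta')$ is $2\sum_{s\ne t}c_{st}^2+n\tau^2c^2=1$. Hence $s_n^2:=\sum_j\lambda_j^2+EN_n^2\to1$. Since $\max_j|\lambda_j|\le2b_n\to0$, the characteristic function of $\sum_j\lambda_j\xi_j+N_n$ is

$$
e^{-\theta^2EN_n^2/2}\prod_{j=1}^\nu\frac{e^{-i\theta\lambda_j}}{1-i\theta\lambda_j}=\exp\Big\{-\frac{\theta^2s_n^2}2+O\Big(\sum_j|\lambda_j|^3\Big)\Big\}\to e^{-\theta^2/2}.
$$

Together with (2.17), this proves the lemma. $\square$

## 3. The sums $Q_{n,X}$ and continuous transfer functions

The proof of Theorem 2.1 is now complete. The same tools give the CLTs of [5] in which $A_X$ has a factor that is only continuous. Put $\alpha_j=b_{n,j}f_{X,j}$, so that $Q_{n,X}=\sum_j\alpha_j|W_j|^2$. Let $b_{f,n}$, $B_{f,n}$ and $v_n$ be the quantities $b_n$, $B_n$ and $q_n$ of (2.1), computed from the weights $\alpha_j$.

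**Theorem 3.1** (Giraitis and Koul). *Let $\{X_t\}$ be given by (1.2) with $A_X=hG$, where $h$ satisfies (1.3) and $G$ is continuous and has no zeros on $\Pi$. Suppose that $b_{f,n}/B_{f,n}\to0$. If $\tau=0$, assume also that $B_{f,n}=O(v_n)$. Then*

$$
\operatorname{Var}(Q_{n,X})=v_n^2+o(v_n^2),\qquad (Q_{n,X}-EQ_{n,X})/v_n\to_D\mathcal N(0,1). \tag{3.1}
$$

*If $|G|^2$ is Hölder continuous on $\Pi$ of some order $\beta>1/2$, then also*

$$
EQ_{n,X}=\sum_{j=1}^\nu\alpha_j+o(v_n),\qquad \frac1{v_n}\Big(Q_{n,X}-\sum_{j=1}^\nu\alpha_j\Big)\to_D\mathcal N(0,1). \tag{3.2}
$$

With the same correction for $\tau=0$ as before, this contains Theorem 3.2 of [5]. The case $h\equiv1$, where $|G|^2=2\pi f_X$, gives Theorem 3.1 of [5].

**Proof.** By (2.5), $B_{f,n}=O(v_n)$ in all cases. Let $V_j\in\mathcal H$ correspond to $Ge_j/G(u_j)$ under the isometry, and write

$$
Q_{n,X}=\sum_j\alpha_j|Z_j|^2+R_n'+R_n'',
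$$

$$
R_n'=\sum_j\alpha_j(|W_j|^2-|V_j|^2),\qquad R_n''=\sum_j\alpha_j(|V_j|^2-|Z_j|^2).
$$

Lemma 2.2 applies to the first sum. So (3.1) will follow from $\|R_n'\|+\operatorname{sd}(R_n'')=o(B_{f,n})$, and (3.2) will follow if also $ER_n''=o(B_{f,n})$.

Since the $e_j$ are orthonormal, the $V_j$ satisfy (2.7) with $M=\max|G|/\min|G|$. The difference $W_j-V_j$ corresponds to $(h/h(u_j)-1)Ge_j/G(u_j)$. By Proposition 2.2, the bounds (2.13) hold with $V_j$ and $W_j-V_j$ in place of $Z_j$ and $\Delta_j$. The proof of Lemma 2.1 used only (2.7) and (2.13), so it gives $\|R_n'\|=o(B_{f,n})$.

For $R_n''$, let $H$ be a continuous function on $\Pi$ with modulus of continuity $\omega_H$. Use (2.12) where $\delta_j\le m_j$, and the boundedness of $H$ elsewhere. Then (2.11) yields

$$
\int_\Pi|H-H(u_j)|\,|e_j|^2du\le C\Big(\varepsilon_n(H)+\frac1{m_j}\Big),\qquad \varepsilon_n(H):=\int_0^\infty\omega_H(x/n)(1\wedge x^{-2})\,dx. \tag{3.3}
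$$

By dominated convergence, $\varepsilon_n(H)\to0$. By (2.14), $\sum_j|\alpha_j|/m_j=o(B_{f,n})$.

Now $|V_j|^2-|Z_j|^2=\operatorname{Re}\{(V_j-Z_j)\overline{(V_j+Z_j)}\}$, and the $V_j+Z_j$ satisfy (2.7) with constant $M+1$. Also $|G/G(u_j)-1|^2\le C|G-G(u_j)|$. Proposition 2.1 and (3.3) with $H=G$ give

$$
\operatorname{Var}(R_n'')\le C\sum_j\alpha_j^2\|V_j-Z_j\|^2\le C\varepsilon_n(G)B_{f,n}^2+Cb_{f,n}\sum_j\frac{|\alpha_j|}{m_j}=o(B_{f,n}^2).
$$

Finally, suppose that $H=|G|^2$ is Hölder continuous of order $\beta>1/2$. We may take $\beta<1$, and then $\varepsilon_n(H)\le Cn^{-\beta}$. Since $E|V_j|^2-1=\int_\Pi(H/H(u_j)-1)|e_j|^2du$, (3.3) gives

$$
|ER_n''|\le C\sum_j|\alpha_j|\big(n^{-\beta}+m_j^{-1}\big)\le Cn^{1/2-\beta}B_{f,n}+o(B_{f,n})=o(B_{f,n}).\qquad\square
$$

**Remark 3.1.** When $\tau=0$, Lemmas 2.1 and 2.2 give somewhat more than Theorem 2.1 states. All of (2.4) holds if (2.3) is weakened to $b_nL_n^2=o(q_n)$. Under (2.2) alone, one still has $ES_{n,X}=\sum_jb_{n,j}+o(B_n)$ and $\operatorname{Var}(S_{n,X})=q_n^2+o(B_n^2)$. The CLT itself needs some condition beyond (2.2), as the following example shows.

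**Example 3.1.** Let $X_t=\zeta_t$ with $P(\zeta_t=\pm1)=1/2$, and let $b_{n,j}=1$. All the printed hypotheses of [5, Theorem 2.1] hold, with $d=0$. For even $n$, Parseval's identity gives

$$
n=\sum_{t=1}^n\zeta_t^2=Z_0^2+Z_{n/2}^2+2S_{n,X},
$$

where $Z_0$ and $Z_{n/2}$ are real. Since $\nu=n/2-1$ and $\kappa=-2$,

$$
S_{n,X}-\nu=1-\tfrac12\big(Z_0^2+Z_{n/2}^2\big)\le1,\qquad q_n^2=\nu-2\nu^2/n=1-2/n.
$$

Thus $(S_{n,X}-\nu)/q_n\le\sqrt2$ for all even $n\ge4$, and this sequence cannot converge in distribution to $\mathcal N(0,1)$.

## References

[1] Ben Hariz, S., Bui, D.-Q. and Esstafa, Y. (2026). Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642.

[2] Bhansali, R.J., Giraitis, L. and Kokoszka, P.S. (2007). Convergence of quadratic forms with nonvanishing diagonal. *Statist. Probab. Lett.* **77** 726–734.

[3] Brockwell, P.J. and Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. New York: Springer.

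[4] Faÿ, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. *J. Time Series Anal.* **23** 523–553.

[5] Giraitis, L. and Koul, H.L. (2013). On asymptotic distributions of weighted sums of periodograms. *Bernoulli* **19** 2389–2413. arXiv:1312.4691.

[6] Giraitis, L., Koul, H.L. and Surgailis, D. (2012). *Large Sample Inference for Long Memory Processes*. London: Imperial College Press.

[7] Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* **171** 295–341.

[8] Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: Universality of Gaussian Wiener chaos. *Ann. Probab.* **38** 1947–1985.

[9] Robinson, P.M. (1995). Log-periodogram regression of time series with long range dependence. *Ann. Statist.* **23** 1048–1072.

[10] Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* **23** 1630–1661.

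[11] Rotar', V.I. (1973). Some limit theorems for polynomials of second order. *Teor. Veroyatnost. i Primenen.* **18** 527–534.
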